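\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\blk}[4]{\begin{bmatrix} #1 & #2\\ #3 & #4\end{bmatrix}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Linear Attractors of Continuous-Time Minimax Dynamics\\ via a Single Quadratic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent ascent (GDA), its alternating variant (AGDA) and the extragradient method (EGM) all discretize gradient flow, yet they need not be attracted to the same points. Grimmer, Lu, Worah and Mirrokni gave sufficient, and nearly necessary, matrix inequalities for a point to be a linear attractor of gradient flow and of the $O(s)$-resolution ODEs of these methods. We give a short, self-contained proof of their theorem. Each of the four ODEs is gradient flow multiplied by a matrix, and attraction is equivalent to the positivity of one quadratic form. The argument uses only two derivatives of the objective, and it shows that the conditions are exactly necessary and sufficient. The printed statement needs some corrections, mainly to the AGDA matrix. We show by examples that these are unavoidable, and we prove the correct criterion in the original norm. We also find a norm in which the AGDA criterion is the same as that of gradient flow.
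\end{abstract}

\section{Introduction}
This paper concerns the local behavior of first-order methods for
\begin{equation}\label{eq:minimax}
  \min_{x\in\RR^n}\max_{y\in\RR^m} L(x,y),
\end{equation}
where $L$ is twice continuously differentiable and no convexity or concavity is assumed. Write $z=(x,y)$ and $F=(F_x,F_y)=(\nabla_xL,-\nabla_yL)$. With stepsize $s>0$, three standard updates are
\begin{align*}
  \text{GDA:}\quad & z^+=z-sF(z),\\
  \text{AGDA:}\quad & x^+=x-sF_x(x,y),\qquad y^+=y-sF_y(x^+,y),\\
  \text{EGM:}\quad & z^+=z-sF(z-sF(z)).
\end{align*}
Their common limit as $s\to0$ is the gradient flow (GF) $\dot z=-F(z)$. Keeping the next term in $s$ gives three different equations, the $O(s)$-resolution ODEs of \citet{Lu2020}.

The main theorem of \citet[Theorem 3.3]{GLWM} describes when a stationary point is a linear attractor of each of these four dynamics.\footnote{All numbering and all formulas quoted from that paper refer to its arXiv version.} Its proof first establishes two Lyapunov estimates, one for each direction. Each estimate controls a cubic remainder on a ball of explicit radius, using a bound on the second derivative of the vector field. For GDA and EGM, that bound involves four derivatives of $L$. The proof then differentiates and symmetrizes the four vector fields one at a time. We show that most of these steps can be removed.

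\subsection{Our Contributions}
\begin{enumerate}
\item {\bf A shorter proof with a sharper conclusion.} We write every ODE as $\dot z=-R(z)F(z)$. Since $F$ vanishes at the point of interest, $R$ never has to be differentiated. One differential identity then gives both directions of the theorem, with no remainder constants or radii. One difference of squares gives the conditions for GF, GDA and EGM together, and AGDA takes a block multiplication. The proof needs only $L\in C^2$, and it also decides the semidefinite boundary case, which the original theorem leaves open.

\item {\bf The exact condition for AGDA.} The AGDA matrix printed by \citet{GLWM} does not give a valid criterion. We find the correct matrix for a family of norms that includes theirs. Moreover, $R$ is symmetric for AGDA, and in the norm defined by $R^{-1}$ the AGDA case reduces to the GF case with no calculation.
\end{enumerate}

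\subsection{Related Works}
\paragraph{ODE models of minimax algorithms.}
\citet{Lu2020} derived the GDA and EGM equations and obtained convergence from global conditions of the kind used here. The local theorem and the AGDA equation are due to \citet{GLWM}, the closest work to this one. We keep their use of a squared norm as the Lyapunov function. \citet{Rosca2021} derive modified equations for general two-player games and examine stability through eigenvalues.

\paragraph{Logarithmic norms and contraction.}
The link between the decay of a norm and the symmetric part of a Jacobian is classical, and underlies the logarithmic norm of Dahlquist and Lozinskii. \citet{Davydov2021} review this history and characterize contraction to an equilibrium for general norms. Proposition~\ref{prop:test} is a local, inner-product instance of this principle, and we claim no novelty for it. We prove it directly and use no result from that theory.

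\paragraph{Matrix structure and alternation.}
Splitting the Jacobian of a game into symmetric and antisymmetric parts is standard \citep{Balduzzi2018}. Cancelling a positive definite factor by using its inverse as a Lyapunov matrix is a familiar device in the stability theory going back to \citet{Arrow1958}. \citet{Bailey2020} found a quadratic invariant of AGDA on bilinear games. \citet{Wang2023} show by spectral expansions that AGDA and GF have nearly equal normalized local rates when interaction dominates. Proposition~\ref{prop:inverse} is an exact statement in the same spirit for the ODE.

\section{Three Examples and the Form of the Theorem}\label{sec:examples}
We first fix notation and determine which statement can be true. Set $h=s/2$, $\|v\|_P^2=v^TPv$ for $P\succ0$, and $\sym(X)=\frac12(X+X^T)$. Let $A(z)=\nabla^2_{xx}L(z)$ and $C(z)=-\nabla^2_{yy}L(z)$, and let $B(z)\in\RR^{m\times n}$ be the Jacobian of $\nabla_yL$ with respect to $x$.\footnote{\citet{GLWM} use this orientation of $B$ for AGDA, and its transpose in their GDA and EGM conditions.} Put
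\[
  J(z)=\nabla F(z)=\blk{A(z)}{B(z)^T}{-B(z)}{C(z)},\qquad
  S(z)=\blk{A(z)}{B(z)^T}{B(z)}{C(z)}.
\]
The four ODEs of \citet{GLWM} are
\begin{equation}\label{eq:ode}
  \dot z=-R(z)F(z),\qquad
  R(z)=\begin{cases}
    I & \text{for GF},\\
    I+hJ(z) & \text{for GDA},\\
    I-hJ(z) & \text{for EGM},\\
    I+hS(z) & \text{for AGDA}.
  \end{cases}
\end{equation}
A matrix written without an argument is evaluated at the point $z^*$ under study. Only the continuity of $R(\cdot)$ and its value at $z^*$ will matter, so our results also hold if $S(z)$ is frozen at $z^*$.

\begin{definition}
A fixed point $z^*$ of an ODE is a linear attractor in the $P$ norm if, for some $\rho>0$, every solution starting sufficiently close to $z^*$ satisfies
\begin{equation}\label{eq:attractor}
  \|z(t)-z^*\|_P\le e^{-\rho t}\|z(0)-z^*\|_P\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}
Our vector fields are continuous, so solutions exist locally and can be continued while they stay in a compact set. Uniqueness will not be needed.

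The printed condition for GF is $A\succ0$, $C\prec0$. The printed condition for AGDA, in the norm $P=\left[\begin{smallmatrix}I&hB^T\\ hB&I\end{smallmatrix}\right]$, is $\widetilde M\succ0$, where $\widetilde M$ is the symmetric matrix with blocks
\begin{align*}
  \widetilde M_{xx}&=-A-hA^2-h^2(AB^TB+B^TBA),\\
  \widetilde M_{yy}&=-C-hC^2-h^2(CBB^T+BB^TC),\\
  \widetilde M_{yx}&=-h(BA+CB)-h^2(BA^2+C^2B).
\end{align*}
In each case, a strict violation of the condition is claimed to rule out linear attraction. The following examples all have $n=m=1$ and $z^*=0$.

\paragraph{Two signs.}
For $L=\frac12(x^2-y^2)$, GF is $\dot z=-z$ and the AGDA equation is $\dot z=-(1+h)z$. The origin is a linear attractor of both, although $C=1$ and $\widetilde M=-(1+h)I$. So the inequalities on $C$ and $\widetilde M$ are printed in the wrong direction.

\paragraph{The AGDA matrix.}
Reversing the inequality on $\widetilde M$ is not enough. For any $0<h\le\frac12$, take $L=\frac h2x^2+xy-\frac h2y^2$. Then
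\[
  \widetilde M=-\blk{h+3h^3}{2h^2+2h^4}{2h^2+2h^4}{h+3h^3}\prec0.
\]
However, at $z=(\varepsilon,0)$ the AGDA equation gives $\dot z=\varepsilon(-h^3,1)$, while $Pz=\varepsilon(1,h)$. Thus $\frac{d}{dt}\|z\|_P^2=2\varepsilon^2(h-h^3)>0$ for every $\varepsilon\ne0$, and \eqref{eq:attractor} fails. The entries of $\widetilde M$ must therefore change.

\paragraph{The meaning of stationarity.}
The printed theorem assumes that $z^*$ is stationary for the ODE, while its proof uses $F(z^*)=0$. These are equivalent when $R$ is invertible, but in general the necessity claim requires the latter. Take GDA with $h=1$ and $L=x-\frac12x^2+\frac16x^3+\frac14y^2-\frac12xy^2$. Then $F(0)=(1,0)$ and
\[
  \dot z=-\blk{x}{-y}{y}{\frac12+x}
  \begin{bmatrix}1-x+\frac12x^2-\frac12y^2\\ -\frac12y+xy\end{bmatrix}
  =-\begin{bmatrix}x\\ \frac34y\end{bmatrix}+O(\|z\|^2).
\]
The origin is a Euclidean linear attractor by Proposition~\ref{prop:test} below. Yet $C+h(C^2-BB^T)=-\frac14$, which strictly violates the GDA condition.

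\section{The Linear Attractors of the Four Dynamics}\label{sec:main}
\subsection{Exact Conditions for Local Convergence}
With these corrections, the theorem of \citet{GLWM} holds for every stepsize, and each of its parts is an equivalence.

\begin{theorem}\label{thm:main}
Let $L$ be $C^2$ near $z^*$, let $F(z^*)=0$, and let $h=s/2>0$.
\begin{enumerate}
\item \textbf{GF:} $z^*$ is a linear attractor in the Euclidean norm if and only if
\[ A\succ0,\qquad C\succ0. \]
\item \textbf{GDA:} $z^*$ is a linear attractor of \eqref{eq:ode} in the Euclidean norm if and only if
\[ A+h(A^2-B^TB)\succ0,\qquad C+h(C^2-BB^T)\succ0. \]
\item \textbf{EGM:} $z^*$ is a linear attractor of \eqref{eq:ode} in the Euclidean norm if and only if
\[ A-h(A^2-B^TB)\succ0,\qquad C-h(C^2-BB^T)\succ0. \]
\item \textbf{AGDA:} Let $\tau\in\RR$ be such that $P_\tau=\left[\begin{smallmatrix}I&\tau B^T\\ \tau B&I\end{smallmatrix}\right]\succ0$; the original norm has $\tau=h$. Then $z^*$ is a linear attractor of \eqref{eq:ode} in the $P_\tau$ norm if and only if $M\prec0$, where $M$ is the symmetric matrix with blocks
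\begin{align*}
  M_{xx}&=-A-hA^2+(h+\tau)B^TB-h\tau\left(\sym(B^TBA)-B^TCB\right),\\
  M_{yy}&=-C-hC^2-(h+\tau)BB^T-h\tau\left(\sym(BB^TC)+BAB^T\right),\\
  M_{yx}&=-hBA-\tfrac\tau2\left(BA+CB+hBA^2+hC^2B\right).
\end{align*}
\end{enumerate}
Each condition remains sufficient if $z^*$ is only assumed to be stationary for the ODE.
\end{theorem}

The only analytic step is the following test, which involves the vector field only through its first-order expansion at $z^*$.

\begin{prop}\label{prop:test}
Let $G$ be continuous near $z^*$ with $G(z^*+v)=-Tv+o(\|v\|)$ for a matrix $T$, and let $P\succ0$. Then $z^*$ is a linear attractor of $\dot z=G(z)$ in the $P$ norm if and only if $v^TPTv>0$ for all $v\neq0$.
\end{prop}

For \eqref{eq:ode} we have $T=RJ$, and each part of Theorem~\ref{thm:main} says that the form $v^TPRJv$ is positive definite. Complete proofs are in Appendix~\ref{sec:proofs}.

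\begin{remark}
If this form is semidefinite but not definite, no choice of higher-order terms makes $z^*$ a linear attractor in the $P$ norm. Slower convergence remains possible, as GF on $L=x^4-y^4$ shows.
\end{remark}

\begin{remark}
For $L=y^TBx$ with $B\ne0$, part 4 gives $M=(h+\tau)\diag(B^TB,-BB^T)$. So the conserved form in this family has $\tau=-h$ rather than $\tau=h$. It equals $\|x\|^2+\|y\|^2-sy^TBx$, in agreement with the discrete invariant of \citet{Bailey2020}. This is why we leave $\tau$ free: the theorem covers both the printed norm and the norm that matches bilinear cycling.
\end{remark}

\subsection{A Simpler Norm for AGDA}
The length of the formula for $M$ comes from the choice of norm. For AGDA, $R=I+hS$ is symmetric, and it is positive definite whenever $h\|S\|<1$. Its inverse then defines a norm in which the stepsize drops out of the criterion.

\begin{prop}\label{prop:inverse}
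In the setting of Theorem~\ref{thm:main}, suppose $R=I+hS\succ0$. Then $z^*$ is a linear attractor of the AGDA equation in the $R^{-1}$ norm if and only if $A\succ0$ and $C\succ0$. In particular, this holds whenever $\widetilde M\prec0$.
\end{prop}

Thus, for small stepsizes, the printed AGDA condition with its sign reversed does guarantee linear attraction, although in a different norm from the one stated.

\section{Conclusion}
The ODEs for GF, GDA, EGM and AGDA differ only by a matrix factor $R$, and linear attraction at a zero of $F$ is equivalent to the positivity of $v^TPRJv$. This gives a short proof of the corrected theorem of \citet{GLWM}, under weaker smoothness and with no gap between necessity and sufficiency. Like that theorem, our statements concern the ODEs and assert only that some neighborhood of attraction exists. An explicit radius, which the original proof also provides, requires quantitative smoothness assumptions.

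\begin{thebibliography}{}
\bibitem[Arrow and McManus, 1958]{Arrow1958}
Arrow, K.~J. and McManus, M. (1958).
\newblock A note on dynamic stability.
\newblock {\em Econometrica}, 26(3):448--454.

\bibitem[Bailey et~al., 2020]{Bailey2020}
Bailey, J.~P., Gidel, G., and Piliouras, G. (2020).
\newblock Finite regret and cycles with fixed step-size via alternating gradient descent-ascent.
\newblock In {\em Conference on Learning Theory}.

\bibitem[Balduzzi et~al., 2018]{Balduzzi2018}
Balduzzi, D., Racani\`ere, S., Martens, J., Foerster, J., Tuyls, K., and Graepel, T. (2018).
\newblock The mechanics of $n$-player differentiable games.
\newblock In {\em International Conference on Machine Learning}.

\bibitem[Davydov et~al., 2021]{Davydov2021}
Davydov, A., Jafarpour, S., and Bullo, F. (2021).
\newblock Non-Euclidean contraction theory for robust nonlinear stability.
\newblock arXiv: 2103.12263.

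\bibitem[Grimmer et~al., 2020]{GLWM}
Grimmer, B., Lu, H., Worah, P., and Mirrokni, V. (2020).
\newblock Limiting behaviors of nonconvex-nonconcave minimax optimization via continuous-time systems.
\newblock arXiv: 2010.10628. Conference version in {\em Algorithmic Learning Theory}, PMLR 167:465--487, 2022.

\bibitem[Lu, 2020]{Lu2020}
Lu, H. (2020).
\newblock An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems.
\newblock arXiv: 2001.08826.

\bibitem[Rosca et~al., 2021]{Rosca2021}
Rosca, M., Wu, Y., Dherin, B., and Barrett, D. G.~T. (2021).
\newblock Discretization drift in two-player games.
\newblock In {\em International Conference on Machine Learning}. arXiv: 2105.13922.

\bibitem[Wang and Chizat, 2023]{Wang2023}
Wang, G. and Chizat, L. (2023).
\newblock Local convergence of gradient methods for min-max games: Partial curvature generically suffices.
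\newblock In {\em Advances in Neural Information Processing Systems}. arXiv: 2305.17275.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:test}}
Translate so that $z^*=0$. For any $\rho$, every solution satisfies
\begin{equation}\label{eq:identity}
  \frac{d}{dt}\left(e^{2\rho t}\|z\|_P^2\right)
  =-2e^{2\rho t}\left[z^TPTz-\rho\|z\|_P^2+o(\|z\|^2)\right],
\end{equation}
where the $o(\|z\|^2)$ term is a function of $z$ alone.

If the form is positive definite, choose $0<\rho<\min_{\|v\|_P=1}v^TPTv$. The bracket is then nonnegative on a small closed $P$-ball about $0$, so $e^{\rho t}\|z(t)\|_P$ is nonincreasing while $z(t)$ lies in this ball. A solution starting in the interior therefore never reaches the boundary, exists for all $t\ge0$, and satisfies \eqref{eq:attractor}.

Conversely, if \eqref{eq:attractor} holds with some $\rho>0$, the left side of \eqref{eq:identity} is nonpositive at $t=0$. Take $z(0)=\varepsilon v$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives $v^TPTv\ge\rho\|v\|_P^2$ for every $v$. \qed

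\subsection{Proof of Theorem~\ref{thm:main}}
Since $F(z^*+v)=Jv+o(\|v\|)$ and $R(z^*+v)=R+o(1)$, Proposition~\ref{prop:test} applies with $T=RJ$. So it suffices to identify each stated condition with
\begin{equation}\label{eq:form}
  v^TPRJv>0\qquad\text{for all }v\ne0.
\end{equation}

1--3. Here $P=I$ and $R=I+\theta J$, with $\theta=0,h,-h$ respectively. Write $J=D+K$, where $D=\diag(A,C)$ is symmetric and $K=\left[\begin{smallmatrix}0&B^T\\-B&0\end{smallmatrix}\right]$ is antisymmetric. For $v=(x,y)$,
\begin{align*}
  v^TRJv&=v^TDv+\theta\langle Dv-Kv,\,Dv+Kv\rangle
  =v^TDv+\theta\left(\|Dv\|^2-\|Kv\|^2\right)\\
  &=x^T\left(A+\theta(A^2-B^TB)\right)x+y^T\left(C+\theta(C^2-BB^T)\right)y.
\end{align*}
This form is positive definite exactly when both of its summands are.

4. Here $P=P_\tau$ and $R=I+hS$, so
\[
  P_\tau RJ=\blk{I}{\tau B^T}{\tau B}{I}
  \blk{A+hA^2-hB^TB}{B^T+hAB^T+hB^TC}{-B+hBA-hCB}{C+hC^2+hBB^T}.
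\]
The four blocks of this product are
\begin{align*}
  xx:\quad& A+hA^2-(h+\tau)B^TB+h\tau(B^TBA-B^TCB),\\
  yy:\quad& C+hC^2+(h+\tau)BB^T+h\tau(BB^TC+BAB^T),\\
  yx:\quad& -B+hBA-hCB+\tau(BA+hBA^2-hBB^TB),\\
  (xy)^T:\quad& B+hBA+hCB+\tau(CB+hC^2B+hBB^TB).
\end{align*}
Symmetrizing the first two and averaging the last two gives $\sym(P_\tau RJ)=-M$.

Finally, these algebraic identities do not use $F(z^*)=0$. Each stated condition thus implies \eqref{eq:form}, which makes $PRJ$, and hence $R$, invertible. If $z^*$ is stationary for the ODE, then $RF(z^*)=0$ forces $F(z^*)=0$, and the last claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:inverse}}
With $P=R^{-1}$, the form in \eqref{eq:form} is $v^TJv=x^TAx+y^TCy$, which proves the equivalence.

Now suppose $\widetilde M\prec0$, and let $Au=au$ with $\|u\|=1$. Then
\[
  0<-u^T\widetilde M_{xx}u=a\left(1+ha+2h^2\|Bu\|^2\right).
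\]
Since $I+hA$ is a diagonal block of $R\succ0$, we have $1+ha>0$, and so $a>0$. Hence $A\succ0$. The same argument with $\widetilde M_{yy}$, $C$ and $B^T$ gives $C\succ0$. \qed

\end{document}
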